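\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Lo}{\mathbb{L}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{Necessary and sufficient constant rank-type conditions for multifold second-order cone programming and semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
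\maketitle

\begin{abstract}
Constant rank-type constraint qualifications are a standard means of showing that an Approximate-Karush-Kuhn-Tucker (AKKT) point is a KKT point. In second-order cone and semidefinite programming they have been studied as sufficient conditions. We prove a converse. We introduce a constant rank-type condition and show that, for arbitrary continuously differentiable data, it holds if and only if AKKT implies KKT for every objective, both for the given constraints and for one canonical relaxation of them. The relaxation is not needed on an open dense subset of the feasible set, nor at any feasible point of a convex problem with analytic constraints. The condition is strictly weaker than the naive and the sequential constant rank conditions. The converse also shows that AKKT fails to imply KKT at every point of a bounded spectrahedron with more than one point, when it is described by a single block without Slater points.
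\\[0.2cm]
{\bf Keywords:} Constraint qualifications; Sequential optimality conditions; Constant rank; Second-order cone programming; Semidefinite programming.
\end{abstract}

\section{Introduction}

This paper is about the passage from approximate to exact Lagrange multipliers in nonlinear second-order cone programming (SOCP) and semidefinite programming (SDP). Every local minimizer satisfies the Approximate-Karush-Kuhn-Tucker (AKKT) condition \cite{akkt,psocp,AHV}, and so do the feasible limit points of many algorithms. A constraint qualification (CQ) under which AKKT implies KKT is called \emph{strict}, and a feasible point at which the implication is true for every objective function is called \emph{AKKT-regular}. AKKT-regularity can be restated as the outer semicontinuity of a cone-valued mapping \cite{ccp,AGHMR,BKMW}, but the restatement still involves all sequences of multipliers, including unbounded ones. What one verifies in practice is Robinson's CQ, or a descendant of Janin's constant rank condition \cite{janin}.

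Andreani, Haeser, Mito, Ram\'{\i}rez, Santos and Silveira \cite[Theorems 5.1 and 6.2]{naive} obtained strict CQs of this type for SOCP and SDP. They called them naive, because Robinson's CQ is relaxed only on the blocks that reduce to a scalar inequality. The sequential constant positive linear dependence condition (seq-CPLD) of \cite{seqsdp,seqsocp} is a strict CQ that also reaches the other blocks. A different line of work uses the faces of a reduced cone. It gave the facial constant rank CQ \cite{facial}, which was characterized for an affine second-order cone constraint in \cite{CTY}, and its minimal face relaxation \cite{minface}. These results leave open how far a rank condition can be weakened while remaining strict, and whether AKKT-regularity itself forces some rank to be constant.

We answer both questions. Call a block \emph{singular} if it takes part in the failure of Robinson's CQ. We introduce the \emph{Constant Rank of the Singular Blocks} (CRSB) condition, together with a relaxation of the constraints that we call their \emph{core}. In nonlinear programming, the core is obtained by deleting the nonsingular inequalities. Our main result, Theorem~\ref{thm:main}, states that
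\[
\text{CRSB holds at }x^*\quad\Longleftrightarrow\quad x^*\text{ is AKKT-regular for the constraints and for their core.}
\]
Thus CRSB is the weakest strict CQ that is inherited by the core, and it is strictly weaker than the naive conditions and seq-CPLD. Moreover, CRSB is equivalent to AKKT-regularity alone on an open dense subset of any feasible set, and at all feasible points when the constraints are convex and analytic. In these cases no weaker hypothesis can replace the one in the theorems of \cite{naive}. At the remaining points the core cannot always be omitted, as we show by an example.

The sufficiency of CRSB builds on the use of a single face in \cite{cpg,minface} and on ideas behind Pataki's closedness criterion \cite{pataki}. The main work is in the necessity. There we move an abnormal multiplier by automorphisms of the cone and expand to second order, which shows that AKKT loses complementarity on a singular block.

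Section 2 recalls the situation in nonlinear programming, and Section 3 sets up the conic problem. Section 4 derives consequences of AKKT-regularity. Section 5 contains the new condition and the main theorem. Section 6 applies the theorem to earlier CQs and to an augmented Lagrangian method, and Section 7 concludes.\\

{\bf Notation:} We write $J_g(x)$ for the derivative of $g$ at $x$ and $J_g(x)^T$ for its adjoint. The space $\Sy^m$ of symmetric matrices has the trace inner product, and $\Sy^m_+$ is its positive semidefinite cone. The second-order cone is $\Lo_m:=\{(y_0,\bar y)\in\R\times\R^{m-1}\mid y_0\ge\|\bar y\|\}$. The symbols $\ri$, $\spn$ and $\proj$ denote relative interior, linear span and orthogonal projection. An \emph{extreme vector} of a cone is a nonzero vector on an extreme ray. The factors of a product space are identified with subspaces of it.

\section{Constant rank-type conditions in nonlinear programming}

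Consider constraints $h_i(x)=0$, $i=1,\dots,p$, and $g_j(x)\ge0$, $j=1,\dots,\ell$, with real-valued continuously differentiable functions. Let $x^*$ be feasible, let $A$ be the set of active inequalities, and let $\{\nabla h_i(x^*)\}_{i\in I}$ be a basis of the span of the equality gradients.

The \emph{relaxed constant positive linear dependence} condition (RCPLD) \cite{rcpld} has two requirements. First, $J_h$ has constant rank near $x^*$. Second, for each $J\subseteq A$ such that
\begin{equation}\label{eq:pld}
\sum_{i\in I}\lambda_i\nabla h_i(x^*)+\sum_{j\in J}\alpha_j\nabla g_j(x^*)=0,\qquad \alpha\ge0,
\end{equation}
has a nonzero solution, the family $\{\nabla h_i(x)\}_{i\in I}\cup\{\nabla g_j(x)\}_{j\in J}$ is linearly dependent for all $x$ near $x^*$.

Let $J_-$ be the set of indices $j$ with $\alpha_j>0$ in some solution of \eqref{eq:pld} for $J=A$. The \emph{constant rank of the subspace component} condition (CRSC) \cite{cpg} asks only that $\{\nabla h_i(x)\}_{i=1}^p\cup\{\nabla g_j(x)\}_{j\in J_-}$ have constant rank near $x^*$. RCPLD implies CRSC, and CRSC is a strict CQ \cite{cpg}. The weakest strict CQ is the cone-continuity property of \cite{ccp}.

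A converse is easy when there are only equalities. If the rank of $J_h$ jumps along a sequence converging to $x^*$, then the spans of the gradients accumulate at a subspace that is too large to fit in the span at $x^*$, so AKKT does not imply KKT. We will use the same dimension count. The difficulty in the conic case is to produce the subspaces.

\section{Constraint qualifications and faces in multifold conic programming}

We treat SOCP and SDP together through the problem
\begin{equation}\label{P}
\text{Minimize } f(x)\quad\text{s.t.}\quad h(x)=0,\quad g_j(x)\in K_j,\ j=1,\dots,\ell.
\end{equation}
The functions $f:\R^n\to\R$, $h:\R^n\to\R^p$ and $g_j:\R^n\to\E_j$ are continuously differentiable. Each $K_j\subseteq\E_j$ is either $\Sy^{m_j}_+$ with $m_j\ge1$ or $\Lo_{m_j}$ with $m_j\ge3$. Scalar inequalities correspond to $\Sy^1_+$, and a constraint in $\Lo_2$ is written as two of them. Put
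\[
G:=(h,g_1,\dots,g_\ell),\qquad K:=\{0\}\times\prod_jK_j,\qquad K^*:=\R^p\times\prod_jK_j,\qquad \Omega:=G^{-1}(K).
\]
Let $B(x):=J_G(x)^T$, and let $N(y):=K^*\cap y^\perp$ for $y\in K$. Throughout the paper $x^*\in\Omega$ is fixed, and
\[
y^*:=G(x^*),\quad B:=B(x^*),\quad N:=N(y^*),\quad H:=BN,\quad S:=H\cap(-H),\quad s:=\dim S.
\]
The KKT conditions at $x^*$ read $\nabla f(x^*)\in H$. Robinson's CQ says that the cone of \emph{abnormal multipliers} $Z:=N\cap\ker B$ is $\{0\}$.

A nonzero face of $\Sy^m_+$ has the form $\{UYU^T\mid Y\in\Sy^q_+\}$, where $U$ has orthonormal columns. A nonzero face of $\Lo_m$ is an extreme ray or $\Lo_m$ itself. Hence a nonzero face $E$ of $K_j$ is isometric to a cone of one of our two types, and the orthogonal projection onto $\spn E$ maps $K_j$ onto $E$. Also, the conjugate face $E':=K_j\cap E^\perp$ satisfies $K_j\cap(E')^\perp=E$. A face of $K^*$ is the product of $\R^p$ with faces of the cones $K_j$, and we indicate these factors by a subscript.

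There is a constant $c_0$ such that
\begin{equation}\label{eq:lip}
\dist(\mu_j,N_j)\le c_0\|y-y^*\|\,\|\mu_j\|\qquad\text{for all }y\in K\text{ near }y^*,\ \mu\in N(y),\ j=1,\dots,\ell.
\end{equation}
For a semidefinite block, $\mu_jy_j=0$ gives $\mu_jy_j^*=\mu_j(y_j^*-y_j)$, which bounds the difference between $\mu_j$ and its compression to $\ker y_j^*$. At a nonzero boundary point of a second-order cone, $\mu_j$ is a nonnegative multiple of $(1,-\bar y_j/\|\bar y_j\|)$, which is locally Lipschitz in $y_j$. The other cases are trivial.

We call the block $j$ \emph{singular} if $\mu_j\ne0$ for some $\mu\in Z$, and we denote the set of singular blocks by $I_S$. Let
\[
M:=\{\mu\in K^*\mid \mu_j=0\text{ for all }j\notin I_S\}.
\]
No complementarity is imposed in $M$. Let $D^0$ and $D$ be the smallest faces of $K^*$ containing $Z$ and $M\cap\ker B$, respectively, and define
\[
F_j:=K_j\cap D_j^\perp,\qquad F:=\{0\}\times\prod_jF_j,\qquad W:=F^\perp .
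\]
Then $F_j=K_j$ for $j\notin I_S$, and
\begin{equation}\label{eq:chain}
D^0\subseteq N\cap D,\qquad D\subseteq M,\qquad \spn D\subseteq W\subseteq\spn M.
\end{equation}
A convex set meets the relative interior of the smallest face containing it \cite[Section 18]{rock}. Therefore $\ker B$ meets $\ri D^0$ and $\ri D$, so that $BD^0=B\spn D^0$ and $BD=B\spn D$. In fact,
\[
S=BD^0.
\]
Indeed, $BD^0$ is a subspace of $H$. Conversely, if $B\mu=-B\mu'$ with $\mu,\mu'\in N$, then $\mu+\mu'\in Z\subseteq D^0$, and $\mu\in D^0$ because $D^0$ is a face.

We will need to continue an abnormal multiplier to nearby points. Fix $z^*\in\ri D^0\cap\ker B$ and a subspace $W_0\subseteq\spn D^0$ that $B$ maps bijectively onto $S$. Let $\Pi$ be the orthogonal projection onto $S$. For $x$ near $x^*$, the map $\Pi B(x):W_0\to S$ is invertible, and we set
\[
z(x):=z^*-\big(\Pi B(x)|_{W_0}\big)^{-1}\Pi B(x)z^*,\qquad S(x):=B(x)\spn D^0 .
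\]
For $x$ near $x^*$ we have $z(x)\in\ri D^0$, $B(x)z(x)\in S^\perp$ and $\Pi S(x)=S$. In particular $\dim S(x)\ge s$, and $\Pi$ is injective on $S(x)$ when equality holds. Thus
\begin{equation}\label{eq:persist}
\dim S(x)=s\quad\Longrightarrow\quad B(x)z(x)=0\quad\Longrightarrow\quad S(x)=B(x)D^0\subseteq B(x)N.
\end{equation}

Finally, we recall the \emph{reduced problem} of \cite{naive}. A second-order cone block at a nonzero boundary point is replaced by $\frac12([g_j(x)]_0^2-\|\overline{g_j(x)}\|^2)\ge0$. A semidefinite block with a simple zero eigenvalue is replaced by the nonnegativity of its smallest eigenvalue. Inactive blocks are dropped. Near $x^*$, the result is again of the form \eqref{P}, with the same feasible set and the same cone $H$. Our results apply to either formulation.

\section{The Approximate-KKT approach}

\begin{definition}
The point $x^*$ satisfies the \emph{AKKT condition} for \eqref{P} if there are sequences $x^k\to x^*$, $K\ni y^k\to y^*$ and $\mu^k\in N(y^k)$ such that
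\begin{equation}\label{eq:akkt}
\nabla f(x^k)-B(x^k)\mu^k\to0.
\end{equation}
It is \emph{AKKT-regular} if $\nabla f(x^*)\in H$ for every continuously differentiable $f$ for which this condition holds.
\end{definition}

Every local minimizer satisfies the AKKT condition \cite{AHV,AGHMR}. To see this, minimize $f(x)+\|x-x^*\|^2+\frac k2\dist(G(x),K)^2$ on a small ball, and take $y^k:=\proj_KG(x^k)$ and $\mu^k:=k(y^k-G(x^k))$.

The AKKT conditions of \cite{naive} are this definition for the reduced problem. On a block with $y_j^*=0$ we may take $y_j^k=0$, so any $\mu_j^k\in K_j$ is allowed. On a semidefinite block, \cite{naive} asks that an eigenbasis of $\mu_j^k$ converge to an eigenbasis of $y_j^*$, and that the eigenvalues of $\mu_j^k$ matched with positive eigenvalues of $y_j^*$ tend to zero. Setting these eigenvalues to zero preserves \eqref{eq:akkt}, and we can then form $y_j^k$ from the eigenbasis of $\mu_j^k$ and the eigenvalues of $y_j^*$. In the other direction, diagonalize $\mu_j^k$ and $y_j^k$ simultaneously and pass to a subsequence.

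We generate AKKT sequences by means of the group $\operatorname{Aut}(K^*)$ of invertible linear maps $T$ with $TK^*=K^*$. For a fixed $x$, define
\[
Q(x):=\Big\{\lim_{k\to\infty}B(x)T_k\nu^k\ \Big|\ \nu^k\in N,\ T_k\in\operatorname{Aut}(K^*),\ T_k\to\mathrm{Id},\text{ and the limit exists}\Big\}.
\]
This is a closed cone, which need not be convex. Replacing $\nu^k$ by $\nu^k+\nu$ with $\nu\in N$ shows that
\begin{equation}\label{eq:add}
Q(x)+B(x)N\subseteq Q(x),\qquad\text{and in particular }B(x)N\subseteq Q(x).
\end{equation}

\begin{lemma}\label{lem:Q}
Let $x^*$ be AKKT-regular. If $x^k\to x^*$ and $Q(x^k)\ni v^k\to v$, then $v\in H$. Consequently, $H=Q(x^*)$ is closed, and for $x$ near $x^*$ the cone $Q(x)$ contains no subspace of dimension $s+1$.
\end{lemma}

\begin{proof}
Choose $T_k\in\operatorname{Aut}(K^*)$ and $\nu^k\in N$ with $\|T_k-\mathrm{Id}\|\le1/k$ and $\|B(x^k)T_k\nu^k-v^k\|\le1/k$. The points $y^k:=(T_k^T)^{-1}y^*$ lie in $K$ and converge to $y^*$, and $T_k\nu^k\in N(y^k)$. Thus the AKKT condition holds for $f(x)=v^Tx$, and $v\in H$. Together with \eqref{eq:add}, this gives $Q(x^*)=H$. If the cones $Q(x^k)$ contained subspaces of dimension $s+1$, a limit of orthonormal bases would span a subspace of $H$ of that dimension, which is impossible.
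\end{proof}

The next lemma is the key step. Note that the vector $u$ in part a) need not be complementary to $y_j^*$.

\begin{lemma}\label{lem:rot}
Let $x^*$ be AKKT-regular. The following statements hold for every $x$ near $x^*$ with $B(x)z(x)=0$.
\begin{itemize}
\item[a)] $\dim S(x)=s$, and $B(x)u\in Q(x)$ for every $j\in I_S$ and every extreme vector $u$ of $K_j$.
\item[b)] If $B(x)D\subseteq S(x)$, then $B(x)W=S(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $z:=z(x)$. By \eqref{eq:persist} and \eqref{eq:add}, we have $Q(x)+S(x)\subseteq Q(x)$. Lemma~\ref{lem:Q} then gives $\dim S(x)=s$ and
\begin{equation}\label{eq:max}
\pm v\in Q(x)\quad\Longrightarrow\quad v\in S(x),
\end{equation}
since in this situation the subspace $S(x)+\R v$ is contained in $Q(x)$.

a) Fix $j\in I_S$. As $z\in\ri D^0$, we have $z_j\ne0$. Let $T(t)=\mathrm{Id}+tX+t^2Y+o(t^2)$ be a curve in $\operatorname{Aut}(K^*)$ that acts only on block $j$. Since $B(x)z=0$, the vectors $B(x)T(t)z/|t|$ converge to $\pm B(x)Xz$ as $t\to0^\pm$. By \eqref{eq:max},
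\begin{equation}\label{eq:first}
B(x)Xz\in S(x).
\end{equation}
Choose $w\in\spn D^0$ with $B(x)w=B(x)Xz$. For small $t$ we have $z-tw\in D^0\subseteq N$, and
\[
T(t)(z-tw)=z+t(Xz-w)+t^2(Yz-Xw)+o(t^2).
\]
The first two terms are annihilated by $B(x)$. Dividing by $t^2$, we obtain
\begin{equation}\label{eq:second}
B(x)Yz-B(x)Xw\in Q(x).
\end{equation}

Suppose that $K_j$ is a semidefinite cone. For any square matrix $R$, let $T(t)\mu_j:=(\mathrm{Id}+tR)\mu_j(\mathrm{Id}+tR)^T$. Then $Xz=Rz_j+z_jR^T$ and $Yz=Rz_jR^T$. The range of the symmetric matrix $w_j$ is contained in that of $z_j$, so $w_j=R'z_j$ for some matrix $R'$. Hence $Xw=(RR')z_j+z_j(RR')^T$, and \eqref{eq:first} for the matrix $RR'$ gives $B(x)Xw\in S(x)$. By \eqref{eq:second}, $B(x)(Rz_jR^T)\in Q(x)$. Taking $R=ab^T$ with $b^Tz_jb=1$, we get $B(x)(aa^T)\in Q(x)$ for every vector $a$.

Suppose that $K_j$ is a second-order cone. If $y_j^*=0$, then $K_j\subseteq N$ and there is nothing to prove. Otherwise $D_j^0=N_j$ is a ray, and after scaling $z$ we have $z_j=(1,e)$ with $\|e\|=1$. For a unit vector $b\perp e$, which exists because $m_j\ge3$, let $T(t)$ be the rotation by the angle $t$ in the plane of $(0,e)$ and $(0,b)$. Then $Xz=(0,b)$ and $Yz=\frac12(0,-e)$, and $Xw$ is a multiple of $Xz$. By \eqref{eq:first} and \eqref{eq:second}, we have $B(x)(0,b)\in S(x)$ for all $b\perp e$, and $B(x)(0,-e)\in Q(x)$. Also $B(x)(1,e)\in S(x)$. Every $u\in K_j$ can be written as
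\[
u=u_0(1,e)+(u_0-\bar u^Te)(0,-e)+(0,b'),\qquad b'\perp e,\quad u_0-\bar u^Te\ge0,
\]
and so $B(x)u\in Q(x)$.

b) Let $j\in I_S$, and let $u(t)$ be a differentiable curve of extreme vectors of $K_j$ with $u(0)\in D_j$. Since $B(x)u(0)\in S(x)$, part a) gives $B(x)(u(t)-u(0))/|t|\in Q(x)$. Letting $t\to0^\pm$ and using \eqref{eq:max}, we find $B(x)u'(0)\in S(x)$.

These velocities span $F_j^\perp$. In the semidefinite case, $F_j^\perp$ is spanned by the matrices $ab^T+ba^T$ with $0\ne aa^T\in D_j$ and $b$ arbitrary, which are the velocities of $(a+tb)(a+tb)^T$. In the second-order cone case, the velocities at an extreme vector $(1,e)\in D_j$ fill the tangent hyperplane $(1,-e)^\perp$. This hyperplane is $F_j^\perp$ when $D_j$ is a ray, and these hyperplanes together span $\E_j=F_j^\perp$ when $D_j=K_j$. Since $\R^p\subseteq D^0$, we conclude that $B(x)W\subseteq S(x)$. The reverse inclusion follows from \eqref{eq:chain}.
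\end{proof}

\begin{lemma}\label{lem:nec}
Let $x^*$ be AKKT-regular. Then:
\begin{itemize}
\item[a)] $BM\subseteq H$ and $BD=S$;
\item[b)] if $\dim B(x)\spn D\le s$ for all $x$ near $x^*$, then $\dim B(x)W=s$ for all $x$ near $x^*$;
\item[c)] if $H$ is a subspace, then $\dim B(x)\spn M=s$ for all $x$ near $x^*$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The cone $M$ is generated by $\R^p$ and the extreme vectors of the singular blocks. By Lemma~\ref{lem:rot} at $x=x^*$, their images lie in the convex cone $Q(x^*)=H$. Then $BD$ is a subspace of $H$ that contains $S$, so it equals $S$.

b) The hypothesis gives $S(x)=B(x)\spn D$ and $\dim S(x)=s$. Apply \eqref{eq:persist} and Lemma~\ref{lem:rot}~b).

c) For $x$ near $x^*$ we have $Q(x)\cap S^\perp=\{0\}$, since otherwise Lemma~\ref{lem:Q} would give a unit vector in $H\cap S^\perp=\{0\}$. In particular $B(x)z(x)=0$, so Lemma~\ref{lem:rot}~a) applies. Given an extreme vector $u$ of a singular block, choose $v\in S(x)$ with $\Pi v=\Pi B(x)u$. Then $B(x)u-v\in Q(x)\cap S^\perp$, so $B(x)u=v$. Thus $B(x)\spn M=S(x)$, which has dimension $s$.
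\end{proof}

\section{A constraint qualification and its converse}

\begin{definition}\label{def:crsb}
The \emph{Constant Rank of the Singular Blocks} (CRSB) condition holds at $x^*$ when
\begin{itemize}
\item[(i)] $BM\subseteq H$;
\item[(ii)] $\dim B(x)W=s$ for all $x$ in a neighborhood of $x^*$.
\end{itemize}
The \emph{core} of \eqref{P} at $x^*$ is the constraint system
\[
h(x)=0,\qquad \proj_{\spn D_j}g_j(x)\in D_j,\quad j\in I_S.
\]
\end{definition}

\begin{remark}\label{rem:def}
a) The core is a relaxation of the constraints of \eqref{P}, and it has the same form. If $D_j=\{UYU^T\mid Y\succeq0\}$, its constraint is $U^Tg_j(x)U\succeq0$. In an orthonormal basis that extends $U$, condition (ii) involves the gradients of the entries of $g_j$ in the rows corresponding to $U$.

b) Condition (i) involves only the point $x^*$. It is automatic when $g_j(x^*)=0$ for all $j\in I_S$, as in the reduced form of any SOCP.

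c) If all singular blocks are scalar, then $D^0=D=M\subseteq N$ and $W=\spn M$. CRSB then says that $\{\nabla h_i(x)\}_{i=1}^p\cup\{\nabla g_j(x)\}_{j\in I_S}$ has constant rank. In particular, CRSB follows from Robinson's CQ, and in nonlinear programming it is CRSC.
\end{remark}

The rank of an element of $\Lo_m$ is $0$ at the vertex, $1$ on the rest of the boundary, and $2$ in the interior. We call $g_j$ \emph{concave} if $\langle\mu_j,g_j(\cdot)\rangle$ is concave for every $\mu_j\in K_j$.

\begin{theorem}\label{thm:main}
Let $x^*$ be a feasible point of \eqref{P}.
\begin{itemize}
\item[a)] If CRSB holds at $x^*$, then $x^*$ is AKKT-regular. More precisely, $H$ is closed and there is $\kappa>0$ such that
\begin{equation}\label{eq:est}
\dist(B(x)\mu,H)\le\kappa\big(\|B(x)-B\|+\|y-y^*\|\big)\|B(x)\mu\|
\end{equation}
for all $(x,y)\in\R^n\times K$ near $(x^*,y^*)$ and all $\mu\in N(y)$.
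\item[b)] CRSB holds at $x^*$ if, and only if, $x^*$ is AKKT-regular both for \eqref{P} and for its core. In that case the core also satisfies CRSB.
\item[c)] In each of the following cases, CRSB holds at $x^*$ if, and only if, $x^*$ is AKKT-regular for \eqref{P}:
\begin{enumerate}
\item $H$ is a subspace;
\item the rank of each element $g_j(x)\in K_j$ is constant for $x\in\Omega$ near $x^*$;
\item $h$ is affine and each $g_j$ is concave and real analytic on $\R^n$.
\end{enumerate}
The points covered by case 2 form an open dense subset of $\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Let $P$ be the orthogonal projection onto $\spn F$, and consider the closed convex cone
\[
C:=\{\xi\in F\mid \xi_j\in N_j\text{ for all }j\notin I_S\}.
\]
We have $PN\subseteq C\subseteq M+N$, so $BC\subseteq H$ by (i). We claim that
\begin{equation}\label{eq:claim}
\xi\in C,\ B\xi\in S\quad\Longrightarrow\quad\xi=0.
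\end{equation}
Write $\xi=\xi'+\xi''$, where $\xi'\in M$ and $\xi''\in N$ is supported on the nonsingular blocks. Then $-B\xi''=B\xi'-B\xi\in H$, so $\xi''+\nu\in Z$ for some $\nu\in N$. Elements of $Z$ vanish on the nonsingular blocks, and the cones $K_j$ are pointed, so $\xi''=0$. Next, choose $\nu'\in D^0$ with $B\nu'=-B\xi$. Then $\xi+\nu'\in M\cap\ker B\subseteq D$, and so $\xi\in D$. As $\xi\in F\subseteq D^\perp$, the claim follows.

By (ii), $B(x)W=B(x)W_0$ for all $x$ near $x^*$. Therefore $H\subseteq BPN+BW\subseteq B(C+W_0)\subseteq H$. The cone $C+W_0$ is closed, being an orthogonal sum, and by \eqref{eq:claim} it meets $\ker B$ only at zero. Hence there is $c>0$ with $\|B\zeta\|\ge2c\|\zeta\|$ for all $\zeta\in C+W_0$, and $H$ is closed.

Now let $\mu\in N(y)$ and $\delta:=\|B(x)-B\|+\|y-y^*\|$. Since $\mu-P\mu\in W$, there is $w\in W_0$ such that $\zeta:=P\mu+w$ satisfies $B(x)\zeta=B(x)\mu$. We have $P\mu\in F$, and $(P\mu)_j=\mu_j$ for $j\notin I_S$. By \eqref{eq:lip}, there is $\zeta'\in C+W_0$ with
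\[
\|\zeta-\zeta'\|\le c_1\delta\|\zeta\|,\qquad\text{and hence}\qquad\|B(x)\zeta-B\zeta'\|\le c_2\delta\|\zeta\|,
\]
where $c_1$ and $c_2$ do not depend on $x$, $y$ or $\mu$. For small $\delta$, it follows that
\begin{equation}\label{eq:lower}
\|B(x)\mu\|\ge2c\|\zeta'\|-c_2\delta\|\zeta\|\ge c\|\zeta\|\ge c\|P\mu\|.
\end{equation}
Since $B\zeta'\in H$, this proves \eqref{eq:est} with $\kappa=c_2/c$. Along an AKKT sequence we have $B(x^k)\mu^k\to\nabla f(x^*)$ and $\delta\to0$, so $\nabla f(x^*)\in H$.

\medskip
b) The multiplier cone of the core is $D$. Its adjoint derivative is the restriction of $B(x)$ to $\spn D$, and its complementary multipliers at $x^*$ form the cone $N\cap D$. Since $Z\subseteq D$, the core has the same $Z$, $I_S$, $D^0$ and $S$ as \eqref{P}. Since $D\cap\ker B=M\cap\ker B$, its remaining objects are
\[
M^{\rm core}=D^{\rm core}=D,\qquad W^{\rm core}=\spn D,\qquad S\subseteq H^{\rm core}=B(N\cap D)\subseteq BD.
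\]
Suppose that CRSB holds. Then $BD\subseteq BW=S$, and $s\le\dim B(x)\spn D\le\dim B(x)W=s$ near $x^*$. So the core satisfies CRSB, and part a) applies to both systems.

Conversely, suppose that both systems are AKKT-regular at $x^*$. Lemma~\ref{lem:nec}~a) for \eqref{P} gives (i) and $BD=S$. Thus $H^{\rm core}=S$ is a subspace, and Lemma~\ref{lem:nec}~c) for the core gives $\dim B(x)\spn D=s$ near $x^*$. Lemma~\ref{lem:nec}~b) for \eqref{P} now gives (ii).

\medskip
c) Let $x^*$ be AKKT-regular. By Lemma~\ref{lem:nec}~a), only (ii) has to be proved.

\emph{Case 1.} This follows from Lemma~\ref{lem:nec}~c), since $S(x)\subseteq B(x)W\subseteq B(x)\spn M$.

\emph{Case 2.} For a semidefinite block, let $\psi_j$ be the sum of the $\dim\ker y_j^*$ smallest eigenvalues. For a second-order cone, let $\psi_j(y)$ be $y_0$, $y_0-\|\bar y\|$ or $0$, according as $y_j^*$ has rank $0$, $1$ or $2$. Each $\psi_j$ is smooth near $y_j^*$ and vanishes at the elements of $K_j$ with the same rank as $y_j^*$. Moreover $\pi_j:=\nabla\psi_j(y_j^*)\in\ri N_j$; in the semidefinite case, $\pi_j$ is the projector onto $\ker y_j^*$. Put $\pi:=(0,\pi_1,\dots,\pi_\ell)$.

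Take an objective $f$ equal to $-\sum_j\psi_j(g_j(x))$ near $x^*$. It vanishes on $\Omega$ near $x^*$, so $x^*$ is a local minimizer, hence an AKKT point, hence a KKT point. This means that $-B\pi=B\nu$ for some $\nu\in N$. Then $\pi+\nu\in\ri N\cap\ker B$, so $H$ is a subspace and case 1 applies.

The set of points covered by case 2 is open in $\Omega$ by definition. The ranks are lower semicontinuous and take finitely many values. Hence, in any nonempty relatively open subset of $\Omega$, they are all locally constant around a point that maximizes their sum. This proves density.

\emph{Case 3.} For $\mu\in K^*$, the function $\varphi_\mu:=\langle\mu,G(\cdot)\rangle$ is concave and analytic, with gradient $B(x)\mu$. We use the following observation twice:
\begin{equation}\label{eq:line}
\varphi_\mu\text{ is constant on a segment }[a,a+d]\quad\Longrightarrow\quad d^TB(x)\mu=0\text{ for all }x\in\R^n.
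\end{equation}
Indeed, $\varphi_\mu$ is constant on the whole line by analyticity, while concavity gives $\varphi_\mu(a+td)\le\varphi_\mu(x)+(a+td-x)^TB(x)\mu$ for all $t\in\R$.

We first show that $S(x)=S$ near $x^*$. The function $\varphi_{z^*}$ and its gradient vanish at $x^*$, so $\varphi_{z^*}\le0$ everywhere. Given $\mu\in D^0$, choose $\varepsilon>0$ with $z^*-\varepsilon\mu\in D^0$. Then $0\le\varepsilon\varphi_\mu\le\varphi_{z^*}\le0$ on the convex set $\Omega$. By \eqref{eq:line}, $B(x)\mu\in(\Omega-x^*)^\perp$ for all $x$. For $v\in(\Omega-x^*)^\perp$, the point $x^*$ minimizes both $v^Tx$ and $-v^Tx$ on $\Omega$, so $v\in S$ by AKKT-regularity. Thus $S(x)\subseteq S$. For $x$ near $x^*$ equality must hold, and $B(x)z(x)=0$ by \eqref{eq:persist}.

Next, let $u$ be an extreme vector of $D_j$, $j\in I_S$. By Lemma~\ref{lem:rot}~a) and \eqref{eq:add}, for $x$ near $x^*$,
\[
r(x):=B(x)u-\Pi B(x)u\in Q(x)\cap S^\perp .
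\]
The cone $H\cap S^\perp$ is closed and pointed, so the set
\begin{equation}\label{eq:O}
O:=\{d\in S^\perp\mid d^Tv>0\text{ for all }v\in H\setminus S\}
\end{equation}
is nonempty and open in $S^\perp$. Fix $d\in O$. Then $d^TB(x)u=d^Tr(x)\ge0$ for all $x$ near $x^*$. Otherwise, normalizing $r(x)$ along a sequence and using Lemma~\ref{lem:Q} would give a unit vector $v\in H\cap S^\perp$ with $d^Tv\le0$.

The concave function $t\mapsto\varphi_u(x^*+td)$ is therefore nondecreasing near $0$. Its derivative at $0$ vanishes, because $Bu\in BD=S$. Hence it is constant for small $t\ge0$, and \eqref{eq:line} gives $d^TB(x)u=0$ for all $x$. As $O$ spans $S^\perp$, we get $B(x)u\in S$. These vectors $u$ and $\R^p\subseteq D^0$ generate $D$, so $B(x)\spn D\subseteq S$. Lemma~\ref{lem:nec}~b) gives (ii).
\end{proof}

By part b), every strict CQ that passes from a system to its core implies CRSB. For a single affine block, the characterization takes a geometric form. Let $L:=\{d\mid d^Tv\ge0\text{ for all }v\in H\}$ be the linearized cone.

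\begin{corollary}\label{cor:lmi}
Let $\ell=1$, let $h$ and $g_1$ be affine, and suppose that no feasible point has $g_1(x)\in\inte K_1$. Then $x^*$ is AKKT-regular if, and only if, $H$ is closed and $\Omega=x^*+L$. In particular, if $\Omega$ is bounded and has more than one point, then no feasible point satisfies any strict CQ.
\end{corollary}

\begin{proof}
By separation, there is $0\ne\mu_1\in K_1$ with $\langle\mu_1,g_1(x)\rangle\le0$ whenever $h(x)=0$. This affine function is then constant on $\{h=0\}$, and it vanishes at $x^*$. So the block is singular and $M=K^*$. The recession cone $\Omega^\infty=\{d\mid B^Td\in K\}$ is the dual cone of $BK^*$, and we always have $x^*+\Omega^\infty\subseteq\Omega\subseteq x^*+L$.

If $x^*$ is AKKT-regular, then $H$ is closed and $H=BK^*$ by (i), so $L=\Omega^\infty$ and $\Omega=x^*+L$. Conversely, $\Omega=x^*+L$ gives $L=\Omega^\infty$. If $H$ is also closed, taking dual cones shows that $H$ is the closure of $BK^*$. This closure contains $\nabla f(x^*)$ whenever \eqref{eq:akkt} holds.
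\end{proof}

The following examples show that CRSB reaches irreducible singular blocks, that (i) is needed, and that the core cannot always be omitted.

\begin{example}\label{ex:strict}
At $x^*=0\in\R^3$, consider
\[
g(x):=\begin{bmatrix}x_1&x_2&x_1x_2\\x_2&-x_1-x_2^2&x_1\\x_1x_2&x_1&x_3\end{bmatrix}\in\Sy^3_+ .
\]
Here $B\mu=(\mu_{11}-\mu_{22}+2\mu_{23},\,2\mu_{12},\,\mu_{33})$, so $Z$ is the ray through $\diag(1,1,0)$. Hence $S=\R^2\times\{0\}$ and $W=\{\mu\mid\mu_{33}=0\}$. Only the last diagonal entry depends on $x_3$, so $B(x)W=S$ near $0$, and CRSB holds. Similarly, $g(x):=(x,x,0)\in\Lo_3$ satisfies CRSB at $0\in\R$, with $W=(1,1,0)^\perp$ and $s=0$. In both cases the block is singular and not scalar, and $g$ is not constant on $\Omega$ near $0$.
\end{example}

\begin{example}\label{ex:red}
Let $g_\pm(x):=\diag(1\pm x,\,x,\,0)\in\Sy^3_+$ and $x^*=0$. Both constraints have $H=\R_+$. Both reduce to $\diag(x,0)\in\Sy^2_+$, so they satisfy the facial conditions of \cite{facial,minface}. For $g_+$, CRSB holds, since $BM=\R_+$ and $B(x)W=\{0\}$. For $g_-$, we have $BM=\R$, so (i) fails. Indeed, the sequences
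\[
x^k=0,\qquad \mu^k=a_ka_k^T,\qquad y^k=b_kb_k^T,\qquad a_k:=(1,0,k)^T,\quad b_k:=(1,0,-1/k)^T,
\]
show that $0$ is an AKKT point for $f(x)=-x$, although it is the unique maximizer of $f$ on $\Omega=[0,1]$.
\end{example}

\begin{example}\label{ex:core}
Consider $x\ge0$ and $\theta(x)\ge0$ at $x^*=0$, where $\theta(x)=x^3$ or $\theta(x)=-\min\{x,0\}^2$. Since $\theta'\ge0$, we have $B(x)K^*=\R_+=H$ for all $x$, so $x^*$ is AKKT-regular. The core is $\theta(x)\ge0$, and CRSB fails because the rank of $\theta'$ is not constant. Thus the core is needed in Theorem~\ref{thm:main}~b), and neither concavity nor analyticity can be dropped in case 3.
\end{example}

\section{Applications}

\subsection{Revisiting earlier constraint qualifications}

The naive conditions of \cite{naive} refer to the reduced problem. Let $A$ index the active blocks that are treated there as scalar inequalities, and define $I$ and $J_-$ from $h$ and these inequalities as in Section 2. We use only the following consequences of the definitions.
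\begin{itemize}
\item Under \emph{naive RCPLD}, $J_h$ has constant rank near $x^*$. Moreover, for $J\subseteq A$, the family $\{\nabla h_i(x)\}_{i\in I}\cup\{\nabla g_j(x)\}_{j\in J}$ is linearly dependent for all $x$ near $x^*$ whenever $Z$ has a nonzero element supported on $I$, $J$ and the blocks outside $A$.
\item Under \emph{naive CRSC}, the family $\{\nabla h_i(x)\}_{i=1}^p\cup\{\nabla g_j(x)\}_{j\in J_-}$ has constant rank near $x^*$, and every element of $Z$ vanishes on the blocks outside $J_-$.
\end{itemize}

Seq-CPLD \cite[Definition 4.2]{seqsdp} is stated for one semidefinite block and $p=0$. Given any $x^k\to x^*$ and any symmetric matrices $Y^k\to y^*$, it asks for a subsequence and orthonormal eigenvectors $a_i^k\to a_i$ of $Y^k$, associated with its $\dim\ker y^*$ smallest eigenvalues, with the following property. Whenever a subfamily of $\{B(a_ia_i^T)\}$ is positively linearly dependent, the corresponding subfamily of $\{B(x^k)(a_i^k(a_i^k)^T)\}$ is linearly dependent for large $k$.

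Call a family of pairwise orthogonal unit extreme vectors of the cones $K_j$ a \emph{frame}. By giving $Y^k$ distinct small eigenvalues, we can prescribe its eigenvectors up to sign. Hence seq-CPLD implies:
\begin{itemize}
\item[(F)] If $\{u_i\}\subseteq N$ is a frame and $\{Bu_i\}$ is positively linearly dependent, then $\{B(x)u_i'\}$ is linearly dependent for all $x$ near $x^*$ and all frames $\{u_i'\}$ near $\{u_i\}$.
\end{itemize}
In the same way, the SOCP version of seq-CPLD \cite{seqsocp} implies (F) for the problem in which the nonzero boundary blocks are replaced by $[g_j(x)]_0-\|\overline{g_j(x)}\|\ge0$.

The \emph{minimal face CRSC} \cite[Definition 3.2]{minface} refers to a fully reduced problem, that is, one with $G(x^*)=0$. It asks that $H$ be closed and that $\dim B(x)F_{\min}^\perp$ be constant near $x^*$, where $F_{\min}$ is the smallest face of $K$ containing $B^TL$.

\begin{proposition}\label{prop:compare}
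\begin{itemize}
\item[a)] Under naive RCPLD or naive CRSC, the reduced problem satisfies CRSB and all its singular blocks are scalar.
\item[b)] If $p=0$ and (F) holds at $x^*$, then CRSB holds at every feasible point near $x^*$.
\item[c)] If $G(x^*)=0$, then CRSB is equivalent to the minimal face CRSC.
\end{itemize}
\end{proposition}

\begin{proof}
a) Under naive CRSC we have $I_S=J_-$, and Remark~\ref{rem:def}~c) applies. Assume naive RCPLD, and suppose that some $\mu\in Z$ is nonzero on a block outside $A$. By Carath\'eodory's lemma \cite[Lemma 4.1]{naive}, we can change the components of $\mu$ on $\R^p$ and on $A$, staying in $Z$, so that they are supported on $I$ and on a set $J$ whose gradients at $x^*$ are together linearly independent. This contradicts naive RCPLD. Hence $I_S\subseteq A$. The core is then a nonlinear program that satisfies RCPLD, and therefore CRSC. Again Remark~\ref{rem:def}~c) applies.

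b) We first recall the argument of \cite{seqsdp} showing that (F) is strict. In \eqref{eq:akkt}, the spectral decomposition writes $\mu^k$ as a nonnegative combination of a frame in $N(y^k)$. By Carath\'eodory's lemma, $B(x^k)\mu^k=\sum_i\alpha_i^kB(x^k)u_i^k$ with $\alpha^k\ge0$, for a subframe whose images are linearly independent. Along a subsequence, these subframes converge to a frame $\{u_i\}\subseteq N$. By (F), the family $\{Bu_i\}$ is positively linearly independent. So $\alpha^k$ is bounded and $\nabla f(x^*)\in H$.

Frames of the core are frames of \eqref{P}, so the core inherits (F). Theorem~\ref{thm:main}~b) now shows that (F) implies CRSB at the same point.

Finally, suppose that (F) fails at feasible points $x^k\to x^*$. Then there are frames in $N(G(x^k))$ with positively dependent images under $B(x^k)$, and there are points and frames within distance $1/k$ of these with linearly independent images. A limit frame violates (F) at $x^*$.

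c) Here $N=K^*$, $D=D^0$, and (i) is automatic. Under either condition $H$ is closed, so $L^\perp=S$. Take $d\in\ri L$. For $\mu\in K^*$,
\[
\langle\mu,B^Td\rangle=0\iff B\mu\in L^\perp=S\iff\mu\in D.
\]
Since $F_{\min}$ is the smallest face containing $B^Td$, conjugation gives $F_{\min}=K\cap D^\perp=F$. Moreover, $B^TL\subseteq F$ gives $BW\subseteq L^\perp=S$, so $\dim BW=s$. The two rank conditions therefore coincide.
\end{proof}

\begin{remark}
a) By Proposition~\ref{prop:compare}~c), Theorem~\ref{thm:main} also characterizes the minimal face CRSC. It is the AKKT-regularity of the fully reduced problem and of its core.

b) In nonlinear programming, RCPLD holds if, and only if, $x^*$ is AKKT-regular for every subsystem obtained by deleting some (possibly none) of the inequalities. One direction holds because subsystems inherit RCPLD. For the other, the core of a subsystem is a subsystem, so every subsystem satisfies CRSC by Theorem~\ref{thm:main}~b). In particular, $J_h$ has constant rank. Given a nonzero solution of \eqref{eq:pld}, let $J'$ be the support of $\alpha$. CRSC for the subsystem $J'$ says that $\{\nabla h_i(x)\}_{i=1}^p\cup\{\nabla g_j(x)\}_{j\in J'}$ has constant rank. This rank is less than $|I|+|J'|$, which gives the required dependence.
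\end{remark}

\subsection{Regularity in a neighborhood}

Convergence theorems often assume a CQ at all feasible points. For CRSB, this forces the singular blocks to behave as equality constraints.

\begin{theorem}\label{thm:nbhd}
Let $\Phi:=(h,(g_j)_{j\in I_S})$. The following are equivalent:
\begin{itemize}
\item[a)] CRSB holds at every feasible point near $x^*$;
\item[b)] CRSB holds at $x^*$, and every feasible point near $x^*$ is AKKT-regular;
\item[c)] $J_\Phi(x)$ has rank $s$ for all $x$ near $x^*$.
\end{itemize}
In this case, $g_j(x)=g_j(x^*)$ for all $j\in I_S$ and all feasible $x$ near $x^*$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that a) implies b). We use $P$, $C$ and $O$ from its proof.

Assume b) and take $d\in O$. By (ii), the map $(\mathrm{Id}-P)G$ has constant rank, and the kernel of its derivative at $x^*$ is $S^\perp$. The constant rank theorem gives a curve with $x(0)=x^*$, $x'(0)=d$ and $G(x(t))-y^*\in\spn F$. By \eqref{eq:claim} and \eqref{eq:O}, we have $\langle\xi,B^Td\rangle>0$ for all nonzero $\xi\in C$. For $j\in I_S$, this places $J_{g_j}(x^*)d$ in $\ri F_j$. For $j\notin I_S$, it places $J_{g_j}(x^*)d$ in the interior of the tangent cone to $K_j$ at $y_j^*$. Thus, for small $t>0$,
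\[
g_j(x(t))\in y_j^*+\ri F_j\quad(j\in I_S),\qquad g_j(x(t))\in\inte K_j\quad(j\notin I_S).
\]
So $x(t)$ is feasible and $N(G(x(t)))=N\cap D$. By \eqref{eq:persist}, $z(x(t))$ is an abnormal multiplier at $x(t)$, and the blocks in $I_S$ are still singular there. Lemma~\ref{lem:nec}~a) at $x(t)$ gives
\[
B(x(t))M\subseteq B(x(t))(N\cap D)\subseteq B(x(t))W.
\]
Hence $\dim B(x(t))\spn M\le s$, and letting $t\to0$ yields $B\spn M=S$. By \eqref{eq:claim}, $F_j=\{0\}$ for all $j\in I_S$. Therefore $W=\spn M$, and (ii) becomes c).

Assume c). Then $B\spn M=S$, so CRSB holds at $x^*$ by \eqref{eq:chain}, and $W=\spn M$ as above. By the constant rank theorem, $\Phi$ maps a neighborhood of $x^*$ into a manifold whose tangent space at $\Phi(x^*)$ is the range of $J_\Phi(x^*)$. Suppose that $\Phi(x^k)\ne\Phi(x^*)$ for feasible $x^k\to x^*$. The normalized differences accumulate at a unit vector $J_\Phi(x^*)d$ whose inner product with every element of $D^0$ is nonnegative. Then $d^Tv\ge0$ on the subspace $BD^0=B\spn M$, which forces $J_\Phi(x^*)d=0$. This contradiction proves the last assertion of the theorem.

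Consequently, at a feasible $x$ near $x^*$, the vector $z(x)$ is an abnormal multiplier, so the blocks in $I_S$ are singular at $x$. By \eqref{eq:lower}, no other block is. The lineality space of $B(x)N(G(x))$ thus lies between $B(x)D^0=S(x)$ and $B(x)\spn M$, and it has dimension $s$. So c) holds with $x$ in place of $x^*$, and CRSB holds at $x$.
\end{proof}

By Proposition~\ref{prop:compare}~b), this theorem applies under seq-CPLD. For a single semidefinite constraint, seq-CPLD therefore leaves only two possibilities: either Robinson's CQ holds, or the constraint function is constant on the feasible set near $x^*$. Together with Proposition~\ref{prop:compare}~a), this shows that the constraints in Example~\ref{ex:strict} satisfy neither seq-CPLD nor the naive conditions.

\subsection{An augmented Lagrangian method}

The safeguarded augmented Lagrangian method \cite{AHV,psocp} uses a bounded sequence $\bar\mu^k$ and penalty parameters $\rho_k>0$. It computes points $x^k$ satisfying \eqref{eq:akkt} with
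\[
\mu^k:=\proj_{K^*}\big(\bar\mu^k-\rho_kG(x^k)\big),\qquad V^k:=(\mu^k-\bar\mu^k)/\rho_k,
\]
and its penalty update ensures that $V^k\to0$ or $\rho_k\to\infty$. The limitations found in Corollary~\ref{cor:lmi} and Example~\ref{ex:red} come from the AKKT condition, and we show that this method can avoid them.

For an active semidefinite block, let $U(Y)$ be a smooth matrix function, defined near $y_j^*$, whose columns form an orthonormal basis of the invariant subspace of the $\dim\ker y_j^*$ smallest eigenvalues of $Y$ \cite[Example 3.140]{BS}. The fully reduced problem used in \cite{minface} replaces $g_j(x)\succeq0$ by $\Xi(g_j(x))\succeq0$, where $\Xi(Y):=U(Y)^TYU(Y)$, and drops the inactive blocks. It has the same cone $H$.

\begin{corollary}
A feasible limit point $x^*$ of the method is a KKT point if CRSB holds at $x^*$. When all blocks are semidefinite, it also suffices that the fully reduced problem satisfy CRSB, that is, the minimal face CRSC.
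\end{corollary}

\begin{proof}
Pass to a subsequence with $x^k\to x^*$. If $\rho_k\to\infty$, then $\mu^k/\rho_k\to\proj_{K^*}(-y^*)=0$. So $V^k\to0$ in either case. By Moreau's decomposition, $y^k:=G(x^k)+V^k$ lies in $K$ and $\mu^k\in N(y^k)$. Thus $x^*$ is an AKKT point, and Theorem~\ref{thm:main}~a) gives the first statement.

For the second, fix an active block, put $Y^k:=g_j(x^k)$, and write $[\cdot,\cdot]$ for the commutator. Since $\mu_j^ky_j^k=0$,
\[
[\mu_j^k,Y^k]=-[\mu_j^k,V_j^k]=[V_j^k,\bar\mu_j^k]\to0.
\]
In an orthonormal basis that extends $U^k:=U(Y^k)$, write
\[
Y^k=\begin{bmatrix}\Xi^k&0\\0&\Theta^k\end{bmatrix},\qquad
\mu_j^k=\begin{bmatrix}\eta^k&\beta^k\\(\beta^k)^T&\gamma^k\end{bmatrix}.
\]
Here $\Xi^k\to0$ and $\Theta^k$ is uniformly positive definite. The commutator gives $[\eta^k,\Xi^k]\to0$ and $\beta^k\Theta^k-\Xi^k\beta^k\to0$, so $\beta^k\to0$. The lower right block of $\mu_j^ky_j^k=0$ then gives $\gamma^k\to0$, because $y_j^k-Y^k\to0$. Hence $\mu_j^k-U^k\eta^k(U^k)^T\to0$.

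The matrix $\Gamma(Y,\Delta):=U(Y)^T(J_U(Y)\Delta)$ is skew-symmetric, and $YU(Y)=U(Y)\Xi(Y)$. Therefore
\[
J_\Xi(Y)\Delta=U(Y)^T\Delta\, U(Y)+[\Xi(Y),\Gamma(Y,\Delta)].
\]
At $Y=Y^k$, the inner product of the last term with $\eta^k$ is $\operatorname{trace}([\eta^k,\Xi^k]\,\Gamma(Y^k,\Delta))$, which tends to zero uniformly for $\|\Delta\|\le1$. It follows that $\mu_j^k-J_\Xi(Y^k)^T\eta^k\to0$, with $\eta^k\succeq0$. On inactive blocks, $\mu_j^k=0$ for large $k$. So $x^*$ is an AKKT point of the fully reduced problem, and Theorem~\ref{thm:main}~a) applies to that problem.
\end{proof}

\section{Conclusion}

CRSB is the weakest strict CQ for multifold SOCP and SDP that is inherited by the core. It coincides with AKKT-regularity for convex analytic constraints, and on an open dense subset of the feasible set for arbitrary continuously differentiable constraints. In these senses, the implication from AKKT to KKT in \cite{naive} now has a hypothesis that cannot be weakened. We have not described AKKT-regularity alone at every point of a general problem: where the ranks of the blocks jump, Example~\ref{ex:core} shows that it can hold because of the signs of derivatives, without constant rank. It would also be interesting to obtain similar converses for sequential optimality conditions stronger than AKKT.

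\begin{thebibliography}{99}

\bibitem{psocp} R. Andreani, E.H. Fukuda, G. Haeser, D.O. Santos, and L.D. Secchin. Optimality conditions for nonlinear second-order cone programming and symmetric cone programming. \emph{J. Optim. Theory Appl.} 200, 2024.

\bibitem{AGHMR} R. Andreani, W. G\'omez, G. Haeser, L.M. Mito, and A. Ramos. On optimality conditions for nonlinear conic programming. \emph{Math. Oper. Res.} 47, 2022.

\bibitem{akkt} R. Andreani, G. Haeser, and J.M. Mart\'{\i}nez. On sequential optimality conditions for smooth constrained optimization. \emph{Optimization} 60, 2011.

\bibitem{seqsdp} R. Andreani, G. Haeser, L.M. Mito, and H. Ram\'{\i}rez. Sequential constant rank constraint qualifications for nonlinear semidefinite programming with applications. arXiv:2106.00775.

\bibitem{minface} R. Andreani, G. Haeser, L.M. Mito, and H. Ram\'{\i}rez. A minimal face constant rank constraint qualification for reducible conic programming. arXiv:2304.13881.

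\bibitem{naive} R. Andreani, G. Haeser, L.M. Mito, H. Ram\'{\i}rez, D.O. Santos, and T.P. Silveira. Naive constant rank-type constraint qualifications for multifold second-order cone programming and semidefinite programming. arXiv:2008.07894.

\bibitem{seqsocp} R. Andreani, G. Haeser, L.M. Mito, H. Ram\'{\i}rez, and T.P. Silveira. Global convergence of algorithms under constant rank conditions for nonlinear second-order cone programming. arXiv:2110.12015.

\bibitem{facial} R. Andreani, G. Haeser, L.M. Mito, H. Ram\'{\i}rez, and T.P. Silveira. First- and second-order optimality conditions for second-order cone and semidefinite programming under a constant rank condition. \emph{Math. Program.} 202, 2023.

\bibitem{rcpld} R. Andreani, G. Haeser, M.L. Schuverdt, and P.J.S. Silva. A relaxed constant positive linear dependence constraint qualification and applications. \emph{Math. Program.} 135, 2012.

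\bibitem{cpg} R. Andreani, G. Haeser, M.L. Schuverdt, and P.J.S. Silva. Two new weak constraint qualifications and applications. \emph{SIAM J. Optim.} 22, 2012.

\bibitem{AHV} R. Andreani, G. Haeser, and D.S. Viana. Optimality conditions and global convergence for nonlinear semidefinite programming. \emph{Math. Program.} 180, 2020.

\bibitem{ccp} R. Andreani, J.M. Mart\'{\i}nez, A. Ramos, and P.J.S. Silva. A cone-continuity constraint qualification and algorithmic consequences. \emph{SIAM J. Optim.} 26, 2016.

\bibitem{BS} J.F. Bonnans and A. Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{BKMW} E. B\"orgens, C. Kanzow, P. Mehlitz, and G. Wachsmuth. New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions. \emph{SIAM J. Optim.} 30, 2020.

\bibitem{CTY} N.H. Chieu, N.T.Q. Trang, and N.T.H. Yen. Revisiting the constant-rank constraint qualification for second-order cone programs. arXiv:2604.00365.

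\bibitem{janin} R. Janin. Directional derivative of the marginal function in nonlinear programming. \emph{Math. Program. Study} 21, 1984.

\bibitem{pataki} G. Pataki. On the closedness of the linear image of a closed convex cone. \emph{Math. Oper. Res.} 32, 2007.

\bibitem{rock} R.T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
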